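\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{defi}[teo]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[teo]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\diag}{\operatorname{diag}}

\title{\LARGE \bf A short proof of the compatibility between the adiabatic and the rotating wave approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a finite-level adiabatic evolution with generator $A/\epsilon$, perturbed by terms of size $1/\epsilon$ that oscillate at frequencies of order $1/\epsilon^{\alpha+1}$, with $\alpha>1$.
Augier, Boscain, and Sigalotti proved, for smooth data and under a gap condition, that the perturbation changes the state by $O(\epsilon^{\min(1,\alpha-1)})$ on a unit time interval.
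We prove their theorem by a single integration by parts against a pure exponential.
The proof needs only a continuous $A$ and $C^1$ amplitudes and phases, uses no spectral information, and gives the error $O(\epsilon^{\alpha-1})$ as $\epsilon\to0$, with an explicit constant. An example shows that this order is optimal.
\end{abstract}

\section{INTRODUCTION}

A finite-level quantum system driven by one real field $u$ obeys an equation of the form
\[
i\frac{d\psi}{dt}=(H_0+uH_1)\psi,\qquad \psi\in\C^n,
\]
with $H_0$ and $H_1$ Hermitian. A common way of steering it uses two approximations in a row. The rotating wave approximation (RWA) discards the rapidly oscillating terms produced by a weak, nearly resonant field. The adiabatic approximation then describes the remaining dynamics when the amplitude and the detuning of the field vary slowly. The second step needs long times, over which the error of the first one may build up.
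Augier, Boscain, and Sigalotti showed in \cite[Theorem~3.3]{ABS} that it remains small if the field has amplitude $\epsilon^\alpha$, where $\epsilon$ is the adiabatic parameter and $\alpha>1$, provided that the data are smooth and a gap condition holds. Their proof passes to a moving eigenbasis, estimates oscillatory integrals with two scales in the phase, and applies averaging theorems to compare both evolutions with an explicit adiabatic propagator. The same scheme is used in \cite{ABS2} under weaker gap conditions. Other regimes, adapted to uncertain resonance frequencies, are studied in \cite{Robin,Liang}.

The shortest earlier route to the theorem that we know of goes through an inequality of Burgarth, Facchi, Gramegna, and Yuasa \cite[Lemma~1]{BFGY} (see \cite{BFGY2} for open systems). It bounds the distance between two evolutions in terms of the primitive of the difference of their generators. Together with the oscillatory integral estimate \cite[Lemma~4.5]{ABS}, which controls this primitive, it already removes the gap condition and gives the order $\epsilon^{\alpha-1}$.

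The purpose of this note is to give a proof that needs neither of these two lemmas. We write the error by Duhamel's formula and regard everything except the carrier wave as an amplitude, including the chirp and the unknown solution. This amplitude has size $1/\epsilon$ and varies at rate $1/\epsilon$, while the carrier has frequency $1/\epsilon^{\alpha+1}$. The elementary bound on the Fourier coefficients of a $C^1$ function then gives
\[
\text{error}\ \lesssim\ \frac{\text{size}\times\text{rate}}{\text{frequency}}=\epsilon^{\alpha-1}.
\]
The complete proof is Section~\ref{sec:proof}. Its tools are classical. Integrating by parts in Duhamel's formula goes back at least to Kato \cite{Kato}, is the mechanism behind \cite{BFGY} and \cite[Theorem~4.4]{ABS}, and is a form of first-order averaging \cite{SVM}. Our contribution is the observation that, with the above choice of amplitude, this one step is the whole proof. In Section~\ref{sec:comp} we check that the estimate of the primitive has really been avoided, since it fails under the bounds that we use. We also show that the exponent $\alpha-1$ is optimal, and we recover the results of \cite{ABS} on two-level systems, with one sign corrected (Remark~\ref{rem:sign}).

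\section{NOTATIONS}

We write $u(n)$ for the space of skew-Hermitian $n\times n$ matrices, $A^*$ for the adjoint of $A$, and $(e_1,\dots,e_n)$ for the canonical basis of $\C^n$. The symbol $\|\cdot\|$ stands for the Euclidean norm and for the induced matrix norm, and $\|f\|_\infty$ is the supremum of $\|f(\cdot)\|$. A prime denotes a derivative.

\section{GENERAL FRAMEWORK AND MAIN RESULTS}

\subsection{Problem formulation}

Fix $\alpha>0$, $X_0\in\C^n$, and $A\in C^0([0,1],u(n))$. For $\epsilon>0$ we compare the solutions on $[0,1]$ of
\begin{equation}\label{eq:two}
X_\epsilon'=\Big(\frac1\epsilon A+B_\epsilon\Big)X_\epsilon,\qquad
\hat X_\epsilon'=\frac1\epsilon A\hat X_\epsilon,\qquad
X_\epsilon(0)=\hat X_\epsilon(0)=X_0 .
\end{equation}
The term $B_\epsilon$ is the one discarded by the RWA. We take it in the following class.

\begin{defi}\label{def:B}
A family $(B_\epsilon)_{\epsilon>0}$ of maps from $[0,1]$ to $u(n)$ belongs to $S^1(\alpha)$ if
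\begin{equation}\label{eq:B}
B_\epsilon(\tau)=\frac1\epsilon\sum_{m=1}^N
e^{i\left(\frac{\beta_m\tau}{\epsilon^{\alpha+1}}+\frac{h_m(\tau)}{\epsilon}\right)}V_m(\tau)
\end{equation}
for some $\beta_m\in\R\setminus\{0\}$, $h_m\in C^1([0,1],\R)$, and $V_m\in C^1([0,1],\C^{n\times n})$.
\end{defi}

The class $S(\alpha)$ of \cite[Definition~3.2]{ABS} consists of the $u(n)$-valued families with zero diagonal and with entries
\[
(B_\epsilon(\tau))_{jk}=-\frac i\epsilon v_{jk}(\tau)\,
e^{i\left(\frac{\beta_{jk}\tau}{\epsilon^{\alpha+1}}+\frac{h_{jk}(\tau)}{\epsilon}\right)},\qquad j<k,
\]
where $\beta_{jk}\in\R\setminus\{0\}$ and $v_{jk},h_{jk}$ are real and smooth. It is contained in $S^1(\alpha)$. Indeed, each pair $j<k$ gives two terms of \eqref{eq:B}, with data $(\beta_{jk},h_{jk},-iv_{jk}e_je_k^*)$ and $(-\beta_{jk},-h_{jk},-iv_{jk}e_ke_j^*)$.

\subsection{Main results}

\subsubsection{Adiabatic approximation result}

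\begin{teo}\label{th:main}
Let $\alpha>1$, $A\in C^0([0,1],u(n))$, and $(B_\epsilon)_{\epsilon>0}\in S^1(\alpha)$. Set $K=\sum_m1/|\beta_m|$, and let $M$ be a common upper bound on $[0,1]$ for $\|A\|$, for $\sum_m\|V_m\|$, and for all $\|V_m'\|$ and $|h_m'|$. Then, for every $\tau\in[0,1]$ and $\epsilon>0$,
\begin{equation}\label{eq:main}
\|X_\epsilon(\tau)-\hat X_\epsilon(\tau)\|\le K\big(3M\epsilon^{\alpha}+4M^2\epsilon^{\alpha-1}\big)\|X_0\|.
\end{equation}
In particular, $\|X_\epsilon(\tau)-\hat X_\epsilon(\tau)\|\le c\,\epsilon^{\min(1,\alpha-1)}$ for some $c>0$ independent of $\tau$ and $\epsilon$.
\end{teo}

Theorem~3.3 of \cite{ABS} is the last assertion in the case where $(B_\epsilon)_{\epsilon>0}\in S(\alpha)$, $A$ is smooth, and the eigenvalues of $iA$ are uniformly separated.

\subsubsection{Application to two-level systems}

Let $E\in\R\setminus\{0\}$ and $v,\phi\in C^1([0,1],\R)$, with $\phi(0)=0$. Following \cite{ABS}, we drive a system with energy levels $\pm E$ by the real chirped pulse
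\begin{equation}\label{eq:pulse}
u_\epsilon(t)=2\epsilon^\alpha v(\epsilon^{\alpha+1}t)\cos\Big(2Et+\frac1\epsilon\phi(\epsilon^{\alpha+1}t)\Big),
\qquad 0\le t\le T_\epsilon=\epsilon^{-\alpha-1}.
\end{equation}
Put $\tau=\epsilon^{\alpha+1}t$ and $\theta_\epsilon(\tau)=2E\tau/\epsilon^{\alpha+1}+\phi(\tau)/\epsilon$, fix $\psi_0\in\C^2$, and consider
\begin{equation}\label{eq:spin}
i\frac{d\psi}{d\tau}=\begin{pmatrix}E/\epsilon^{\alpha+1}&w\\ \bar w&-E/\epsilon^{\alpha+1}\end{pmatrix}\psi,
\qquad\psi(0)=\psi_0 .
\end{equation}
The pulse \eqref{eq:pulse} corresponds to $w=\frac2\epsilon v\cos\theta_\epsilon$, and its RWA to $w=\frac1\epsilon ve^{-i\theta_\epsilon}$. Call $\psi_\epsilon$ and $\hat\psi_\epsilon$ the respective solutions.

\begin{teo}\label{th:rwa}
Let $\alpha>1$, $E\ne0$, and $v,\phi\in C^1([0,1],\R)$ with $\phi(0)=0$. There is $c>0$ such that
$\|\psi_\epsilon(\tau)-\hat\psi_\epsilon(\tau)\|\le c\min(1,\epsilon^{\alpha-1})$
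for every $\tau\in[0,1]$ and $\epsilon>0$.
\end{teo}

\begin{rem}\label{rem:sign}
This gives \cite[Theorem~3.4]{ABS}, with no lower bound on $v^2+\phi'^2/4$, up to a misprint. In \cite{ABS} the exponents in the complex control and in the change of frame are printed with signs opposite to ours. The matrices $A$ and $B_\epsilon$ used there are the ones obtained with our signs. With $e^{+i\theta_\epsilon}$ in place of $e^{-i\theta_\epsilon}$, one would keep the fast term and discard the resonant one, as \eqref{eq:frame} below shows. The misprint does not affect \cite[Theorem~3.3]{ABS}.
\end{rem}

\section{APPROXIMATION RESULTS}

\subsection{Perturbation of an adiabatic trajectory}\label{sec:proof}

For $f\in C^1([0,T],\C^n)$ and $\omega\in\R\setminus\{0\}$, an integration by parts gives
\begin{equation}\label{eq:RL}
\Big\|\int_0^Te^{i\omega s}f(s)\,ds\Big\|
=\frac1{|\omega|}\Big\|\big[e^{i\omega s}f(s)\big]_0^T-\int_0^Te^{i\omega s}f'(s)\,ds\Big\|
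\le\frac{2\|f\|_\infty+T\|f'\|_\infty}{|\omega|}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By linearity we may take $\|X_0\|=1$. Let $P$ solve $P'=\frac1\epsilon AP$, $P(0)=\mathrm{Id}$, so that $\hat X_\epsilon=PX_0$. The generators are skew-Hermitian, hence $P$ is unitary, $\|X_\epsilon\|\equiv1$, and
\[
(P^*X_\epsilon)'=P^*B_\epsilon X_\epsilon=\frac1\epsilon\sum_m e^{i\beta_m\tau/\epsilon^{\alpha+1}}f_m,
\qquad\text{where}\quad f_m=e^{ih_m/\epsilon}\,P^*\,V_m\,X_\epsilon .
\]
The differential equations give $\|P'\|\le M/\epsilon$ and $\|X_\epsilon'\|\le2M/\epsilon$. Thus $\|f_m\|\le M$ and, differentiating the four factors in turn,
\[
\|f_m'\|\le\frac{M^2}\epsilon+\frac{M^2}\epsilon+M+\frac{2M^2}\epsilon .
\]
Integrating $(P^*X_\epsilon)'$ over $[0,\tau]$ and using \eqref{eq:RL}, we obtain
\[
\|X_\epsilon(\tau)-\hat X_\epsilon(\tau)\|=\|P^*(\tau)X_\epsilon(\tau)-X_0\|
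\le\frac1\epsilon\sum_m\frac{\epsilon^{\alpha+1}}{|\beta_m|}\Big(3M+\frac{4M^2}\epsilon\Big),
\]
which is \eqref{eq:main}. The last assertion follows from \eqref{eq:main} if $\epsilon\le1$, and from $\|X_\epsilon-\hat X_\epsilon\|\le2$ if $\epsilon>1$.
\end{proof}

\subsection{1-parameter family case}

Since the constant in \eqref{eq:main} is explicit, uniformity in a parameter is immediate. The next statement contains \cite[Theorem~4.11]{ABS}.

\begin{cor}\label{cor:param}
Let $\alpha>1$ and $(B_\epsilon)_{\epsilon>0}\in S^1(\alpha)$, and let $(\tau,\delta)\mapsto A^\delta(\tau)\in u(n)$ be continuous on $[0,1]\times[a,b]$. Denote by $X^\delta_\epsilon$ and $\hat X^\delta_\epsilon$ the solutions of \eqref{eq:two} with $(A^\delta,\delta B_\epsilon)$ in place of $(A,B_\epsilon)$. Then
$\|X^\delta_\epsilon(\tau)-\hat X^\delta_\epsilon(\tau)\|\le c\min(1,\epsilon^{\alpha-1})$, with $c$ independent of $\tau\in[0,1]$, $\delta\in[a,b]$, and $\epsilon>0$.
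\end{cor}

\begin{proof}
The number $K$ does not depend on $\delta$, and by compactness one $M$ serves for all $\delta$. Use \eqref{eq:main} for $\epsilon\le1$ and the bound $2\|X_0\|$ for $\epsilon>1$.
\end{proof}

\subsection{Comparison with averaging estimates}\label{sec:comp}

For the equations \eqref{eq:two}, Lemma~1 of \cite{BFGY} reads
\begin{equation}\label{eq:BFGY}
\|X_\epsilon-\hat X_\epsilon\|_\infty\le
\sup_{\tau\in[0,1]}\Big\|\int_0^\tau B_\epsilon\Big\|\,
\Big(1+\int_0^1\big\|\tfrac1\epsilon A\big\|+\int_0^1\big\|\tfrac1\epsilon A+B_\epsilon\big\|\Big)\|X_0\| .
\end{equation}
The second factor is of order $1/\epsilon$, so one still has to prove that $\int_0^\tau B_\epsilon=O(\epsilon^\alpha)$. An estimate of this type is also the basis of \cite{ABS,ABS2}. Inequality \eqref{eq:RL} gives only $O(\epsilon^{\alpha-1})$. To gain the missing power, one either integrates by parts again or divides by the derivative of the full phase, and both operations bring in $h_m''$.

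This additional estimate is not implicit in Section~\ref{sec:proof}, because it cannot hold with a constant depending only on $K$, $M$, and $\alpha$. To see this, take $\alpha>1$, $n=2$, $A=0$, $v_{12}=1$, $\beta_{12}=1$, and, for a given $\epsilon\le1$, choose $h_{12}(\tau)=\epsilon^{\alpha+1}\sin s$, where $s=\tau/\epsilon^{\alpha+1}$. Then $K=2$, we may take $M=2$, and
\[
i\epsilon\,(B_\epsilon(\tau))_{12}=e^{is}e^{i\epsilon^\alpha\sin s}
=e^{is}+\frac{\epsilon^\alpha}2\big(e^{2is}-1\big)+O(\epsilon^{2\alpha}).
\]
Hence $\big|\int_0^1(B_\epsilon)_{12}\big|=\frac12\epsilon^{\alpha-1}+O(\epsilon^\alpha)$. For these data and $\|X_0\|=1$, the right-hand side of \eqref{eq:BFGY} is at least of order $\epsilon^{\alpha-2}$, while that of \eqref{eq:main} is $O(\epsilon^{\alpha-1})$.

\subsection{Optimality of the time scales}

The following example is Rabi's exactly solvable model \cite{Rabi}. The phase drift that it exhibits is the one known as the Bloch--Siegert shift \cite{BS}.

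\begin{prop}\label{prop:sharp}
Let $\alpha>0$, $n=2$, $A=-i\diag(1,-1)$, and $X_0=e_1$. Let $(B_\epsilon)_{\epsilon>0}\in S(\alpha)$ be given by $v_{12}=1$, $h_{12}=0$, $\beta_{12}=2$. As $\epsilon\to0$, the error $\|X_\epsilon-\hat X_\epsilon\|_\infty$ is equivalent to $\frac12\epsilon^{\alpha-1}$ if $\alpha>1$, and does not tend to zero if $\alpha\le1$.
\end{prop}

\begin{proof}
Set $d=1+\epsilon^{-\alpha}$, $r=\sqrt{d^2+1}$, and $R(\tau)=\diag(e^{-i\tau/\epsilon^{\alpha+1}},e^{i\tau/\epsilon^{\alpha+1}})$. Then $R\hat X_\epsilon=e^{-id\tau/\epsilon}e_1$, while $Z=RX_\epsilon$ solves
\[
i\epsilon Z'=GZ,\qquad G=\begin{pmatrix}d&1\\1&-d\end{pmatrix}.
\]
Since $G^2=r^2\,\mathrm{Id}$ and $Ge_1/r=e_1+O(\epsilon^\alpha)$, we have, uniformly in $\tau$,
\[
Z(\tau)=\cos\Big(\frac{r\tau}\epsilon\Big)e_1-i\sin\Big(\frac{r\tau}\epsilon\Big)\frac{Ge_1}r
=e^{-ir\tau/\epsilon}e_1+O(\epsilon^\alpha).
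\]
Therefore $\|X_\epsilon(\tau)-\hat X_\epsilon(\tau)\|=2|\sin(\mu_\epsilon\tau/2)|+O(\epsilon^\alpha)$, where
$\mu_\epsilon=\frac{r-d}\epsilon=\frac1{\epsilon(r+d)}\sim\frac12\epsilon^{\alpha-1}$. Both claims follow.
\end{proof}

Thus the exponent $\alpha-1$ and the threshold $\alpha>1$ are sharp, even for smooth data with a spectral gap. The leading error in this example is a phase, so the example does not rule out population transfer for $\alpha\le1$.

\section{Control of two-level systems}

We first deduce Theorem~\ref{th:rwa}, by passing to the rotating frame as in \cite{ABS}.

\begin{proof}[Proof of Theorem~\ref{th:rwa}]
Let $U_\epsilon=\diag(e^{i\theta_\epsilon/2},e^{-i\theta_\epsilon/2})$. If $\psi$ solves \eqref{eq:spin}, then $X=U_\epsilon\psi$ satisfies
\begin{equation}\label{eq:frame}
iX'=\begin{pmatrix}-\phi'/(2\epsilon)&we^{i\theta_\epsilon}\\ \bar we^{-i\theta_\epsilon}&\phi'/(2\epsilon)\end{pmatrix}X,
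\qquad X(0)=\psi_0 .
\end{equation}
The entry $we^{i\theta_\epsilon}$ equals $\frac v\epsilon(1+e^{2i\theta_\epsilon})$ for the real control and $\frac v\epsilon$ for the complex one. So $U_\epsilon\psi_\epsilon$ and $U_\epsilon\hat\psi_\epsilon$ are the two solutions of \eqref{eq:two} for
\begin{equation}\label{eq:AB}
A=-i\begin{pmatrix}-\phi'/2&v\\ v&\phi'/2\end{pmatrix},\qquad
B_\epsilon=-\frac{iv}\epsilon\begin{pmatrix}0&e^{2i\theta_\epsilon}\\ e^{-2i\theta_\epsilon}&0\end{pmatrix}.
\end{equation}
This $B_\epsilon$ has the form \eqref{eq:B}, with $\beta_m=\pm4E$ and $h_m=\pm2\phi$. As $U_\epsilon$ is unitary, the claim follows from \eqref{eq:main} for $\epsilon\le1$ and from the bound $2\|\psi_0\|$ for $\epsilon>1$.
\end{proof}

\subsection{Robustness with respect to the amplitude of the control}

We end with the ensemble controllability result \cite[Theorem~5.1]{ABS}. The adiabatic theorem, and with it a spectral gap, enters only here. For completeness we include its classical two-level proof, which is another application of \eqref{eq:RL}.

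\begin{teo}
Let $E\ne0$, $\alpha>1$, and $0<a\le b$. Let $v\in C^2([0,1],\R)$ vanish exactly at $0$ and $1$, and let $\phi\in C^3([0,1],\R)$ satisfy $\phi(0)=0$ and $\phi'(0)\phi'(1)<0$. With $u_\epsilon$ as in \eqref{eq:pulse}, let $\psi^\delta_\epsilon$ be the solution of
\[
i\frac{d\psi}{dt}=\begin{pmatrix}E&\delta u_\epsilon\\ \delta u_\epsilon&-E\end{pmatrix}\psi,\qquad\psi(0)=e_1 .
\]
Then there is $c>0$ such that, for all $\delta\in[a,b]$ and $\epsilon\in(0,1]$,
\[
\min_{\xi\in\R}\|\psi^\delta_\epsilon(T_\epsilon)-e^{i\xi}e_2\|\le c\,\epsilon^{\min(1,\alpha-1)} .
\]
\end{teo}

Such functions exist, for instance $v(\tau)=\phi(\tau)=\sin(\pi\tau)$, and $\|u_\epsilon\|_\infty\le2\epsilon^\alpha\|v\|_\infty$. Hence one real control, with values in any prescribed neighborhood of $0$, steers all the systems $\delta\in[a,b]$ from $e_1$ arbitrarily close to $e_2$, up to phases.

\begin{proof}
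All the estimates below are uniform in $\delta\in[a,b]$. Let $A^\delta$ be the matrix $A$ of \eqref{eq:AB} with $\delta v$ in place of $v$, and let $\hat X$ solve $\hat X'=\frac1\epsilon A^\delta\hat X$, $\hat X(0)=e_1$. Since $U_\epsilon$ is diagonal and unitary, \eqref{eq:frame} and Corollary~\ref{cor:param} give
\[
|e_1^*\psi^\delta_\epsilon(T_\epsilon)|=|e_1^*\hat X(1)|+O(\epsilon^{\alpha-1}).
\]
A unit vector $z\in\C^2$ satisfies $\min_\xi\|z-e^{i\xi}e_2\|^2=2-2|z_2|\le2|z_1|^2$. It is thus enough to show that $e_1^*\hat X(1)=O(\epsilon)$.

The function $-\phi'/2+i\delta v$ does not vanish on the rectangle $[0,1]\times[a,b]$. We can therefore write it as $\rho e^{2i\gamma}$, with $\rho>0$ and $\gamma$ real, both of class $C^2$. The vectors $p=(\cos\gamma,\sin\gamma)$ and $q=(-\sin\gamma,\cos\gamma)$ are orthonormal eigenvectors of $iA^\delta$, with eigenvalues $\rho$ and $-\rho$. Set $\sigma(\tau)=\int_0^\tau\rho$ and write $\hat X=xe^{-i\sigma/\epsilon}p+ye^{i\sigma/\epsilon}q$. Then $|x|^2+|y|^2=1$ and
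\[
x'=\gamma'e^{2i\sigma/\epsilon}y,\qquad y'=-\gamma'e^{-2i\sigma/\epsilon}x .
\]
In particular $\gamma'x/\rho$ and $\gamma'y/\rho$, together with their derivatives with respect to $\sigma$, are bounded independently of $\epsilon$. Taking $\sigma$ as the integration variable and applying \eqref{eq:RL} with $\omega=\pm2/\epsilon$, we get $x(1)=x(0)+O(\epsilon)$ and $y(1)=y(0)+O(\epsilon)$.

At $\tau=0$ and $\tau=1$, the vector $e_1$ is an eigenvector of $iA^\delta$, with eigenvalues $-\phi'(0)/2$ and $-\phi'(1)/2$ of opposite signs. If $\phi'(0)<0$, then $p(0)=\pm e_1$ and $q(1)=\pm e_1$, so that $y(0)=0$ and $|e_1^*\hat X(1)|=|y(1)|=O(\epsilon)$. If $\phi'(0)>0$, exchange the roles of $(x,p)$ and $(y,q)$.
\end{proof}

\begin{thebibliography}{10}

\bibitem{ABS}
N.~Augier, U.~Boscain, and M.~Sigalotti.
On the compatibility between the adiabatic and the rotating wave approximations in quantum control.
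arXiv:1909.02226, 2019.

\bibitem{ABS2}
N.~Augier, U.~Boscain, and M.~Sigalotti.
Effective adiabatic control of a decoupled Hamiltonian obtained by rotating wave approximation.
arXiv:2005.02737, 2020.

\bibitem{BS}
F.~Bloch and A.~Siegert.
Magnetic resonance for nonrotating fields.
{\em Phys. Rev.}, 57:522--527, 1940.

\bibitem{BFGY}
D.~Burgarth, P.~Facchi, G.~Gramegna, and K.~Yuasa.
One bound to rule them all: from Adiabatic to Zeno.
{\em Quantum}, 6:737, 2022. arXiv:2111.08961.

\bibitem{BFGY2}
D.~Burgarth, P.~Facchi, G.~Gramegna, and K.~Yuasa.
Rotating-wave and secular approximations for open quantum systems.
arXiv:2603.26606, 2026.

\bibitem{Kato}
T.~Kato.
On the adiabatic theorem of quantum mechanics.
{\em J. Phys. Soc. Japan}, 5:435--439, 1950.

\bibitem{Liang}
R.~Liang, U.~Boscain, and M.~Sigalotti.
Ensemble control of $n$-level quantum systems with a scalar control.
arXiv:2501.12357, 2025.

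\bibitem{Rabi}
I.~I. Rabi.
Space quantization in a gyrating magnetic field.
{\em Phys. Rev.}, 51:652--654, 1937.

\bibitem{Robin}
R.~Robin, N.~Augier, U.~Boscain, and M.~Sigalotti.
Ensemble qubit controllability with a single control via adiabatic and rotating wave approximations.
arXiv:2003.05831, 2020.

\bibitem{SVM}
J.~A. Sanders, F.~Verhulst, and J.~Murdock.
{\em Averaging Methods in Nonlinear Dynamical Systems}.
Springer, New York, second edition, 2007.

\end{thebibliography}

\end{document}
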